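# The Exponential Gain Limit of Combined Volt-Var and Volt-Watt Control on Linearized Radial Feeders with Nearly Uniform R/X

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart inverters that run Volt-Var and Volt-Watt control together can destabilize a feeder if their droop curves are too steep. The criterion of Saha et al. excludes this for all inverter time constants, but it accepts only loop gains below $1/\sqrt2$. This work determines the best possible gain limit, to leading order in the exponent, for the same model: linearized DistFlow on a radial feeder, nonincreasing droop curves and first-order filters. Let $\kappa$ be the quotient of the largest and smallest line R/X ratios, and let $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Consider equilibria at which the curves are differentiable. As $\delta\to0$, the loop gain up to which they are locally exponentially stable, for every feeder and all time constants, is
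$$\exp\big((2(\pi-1)+o(1))/\delta\big).$$
Both the stability bound and the matching unstable feeders are established. A smaller, fully explicit limit of order $\delta^{-2}$ gives global stability for every $\kappa$ under global slope bounds.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $r_e,\ x_e$ | Resistance and reactance of line $e$ |
| $z_e,\ \mu_e$ | Normalized impedance and R/X mismatch of line $e$ |
| $v_i,\ u_i$ | Voltage magnitude at bus $i$ and its square |
| $p_i,\ q_i$ | Real and reactive inverter injections |
| $f_{p,i},\ f_{q,i}$ | Volt-Watt and Volt-Var curves |
| $C_{p,i},\ C_{q,i}$ | Lipschitz constants of these curves |
| $G$ | Loop gain |
| $\rho(\cdot),\ j$ | Spectral radius, imaginary unit |

## 1 Introduction

### 1.1 Motivation

Steep droop curves hold voltages in a narrow band, so a conservative stability criterion has a cost in regulation quality. A useful criterion should not need the filter time constants, which vary between vendors and are often unknown to the operator. This work asks how large a loop gain such a criterion can allow.

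### 1.2 Related Literature

Saha et al. [1] studied filtered Volt-Var and Volt-Watt control under the linearized DistFlow equations [2]. With $Z=[R\ \ X]$ the voltage sensitivity matrix and $v^*$ the equilibrium voltage, their sufficient condition is
$$C_{p,i}^2+C_{q,i}^2<\frac{2v_i^{*2}}{\sum_k(ZZ^T)_{ik}}\quad\text{for all } i. \tag{1}$$
It is read here as a local result, because the square-root estimate in its proof controls absolute values only to first order. Condition (1) is of small-gain type, as is the condition of Baker et al. [3].

For Volt-Var control alone, the feedback has an optimization structure, and suitable incremental updates remove the slope restriction [4], [5]. Recent work also bounds the voltage excursions of heterogeneous Volt-Var inverters [6]. With both controls active, the difficulty is that $R$ and $X$ need not be proportional. Yuan et al. [7] quantified this for a discrete-time scheme with a small common step size. They proved global stability under a slope bound inversely proportional to the distance from $X$ to the multiples of $R$.

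The inverter equations also have the form of a firing-rate neural network. For such networks, diagonal stability was recently shown to imply global exponential stability for arbitrary time constants [8]. This test includes the small-gain test. Section 5 shows, however, that it can fail at a loop gain of order $\delta^{-2}$, even with two inverters.

### 1.3 Contribution

Theorem 1 shows that the true limit for local stability is exponential in $1/\delta$ as $\delta\to0$, and it identifies the constant $2(\pi-1)$ in the exponent. The bound is uniform in the number of buses, the radial topology and the time constants. No criterion based only on the loop gain and $\delta$ can have a larger constant, even if all time constants are equal.

Theorem 2 is an explicit global condition valid for every $\delta$. It is a short application of [8].

The proof of Theorem 1 starts from the classical reduction of a tree network from its leaves. It borrows the perturbed test function idea of Evans [9]. The splitting step in the unstable construction resembles the curvature game of Kohn and Serfaty [10]. No result of these two papers is needed.

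### 1.4 Paper Organization

Sections 2 and 3 give the network and inverter models. Section 4 states and proves the theorems and derives local slope rules. Section 5 compares the criteria on examples, and Section 6 discusses limitations.

## 2 Linearized Branch Flow Equations

The feeder is a balanced radial network with buses $0,\dots,n$ and line parameters $r_e,x_e>0$. The loads and the voltage at the substation, bus $0$, are constant. Let $\mathcal P_i$ be the set of lines between buses $0$ and $i$. The linearized DistFlow equations are
$$u=\bar u+Rp+Xq,\qquad R_{ik}=2\!\!\sum_{e\in\mathcal P_i\cap\mathcal P_k}\!\!r_e,\qquad X_{ik}=2\!\!\sum_{e\in\mathcal P_i\cap\mathcal P_k}\!\!x_e, \tag{2}$$
where $\bar u$ is constant.

Put $\kappa=\max_e(r_e/x_e)/\min_e(r_e/x_e)$. For $\delta\in(0,1)$, the feeder has *mismatch at most $\delta$* if $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le\delta$. Changing the unit of real power multiplies all $r_e$ by a common factor, and it affects neither stability nor the gains defined below. In the proofs it can therefore be assumed that
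$$2r_e=z_e(1+\mu_e),\qquad 2x_e=z_e(1-\mu_e),\qquad z_e>0,\quad|\mu_e|\le\delta. \tag{3}$$

Let $P_e,Q_e$ be the total injections downstream of line $e$. For deviations from an operating point, (2) says that $u_0=0$ and that, across each line,
$$u_{\rm down}-u_{\rm up}=z_e\big[(P_e+Q_e)+\mu_e(P_e-Q_e)\big]. \tag{4}$$

## 3 Smart Inverter Models

### 3.1 Inverter modeling assumptions

As in [1], each inverter has two *channels*,
$$\tau_{p,i}\dot p_i=f_{p,i}(v_i-v_{\rm nom})-p_i,\qquad \tau_{q,i}\dot q_i=f_{q,i}(v_i-v_{\rm nom})-q_i, \tag{5}$$
with $v_i=\sqrt{u_i}$ and positive time constants. A bus without an inverter has zero curves. The curves satisfy:

- **A1.** They are nonincreasing.
- **A2.** They are Lipschitz, with constants $C_{p,i}$ and $C_{q,i}$.

### 3.2 Definitions

An equilibrium is *regular* if its voltages $v_i^*$ are positive and all curves are differentiable there. Its slopes and its *loop gain* are
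$$a_i=\frac{|f_{p,i}'|}{2v_i^*},\qquad b_i=\frac{|f_{q,i}'|}{2v_i^*},\qquad G=\rho(RA+XB),$$
where $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$. Let $s$ be the deviation of $(p,q)$ and $T$ the diagonal matrix of time constants. The linearization of (5) is
$$T\dot s=-(I+W)s,\qquad W=\begin{bmatrix}A\\B\end{bmatrix}Z,\qquad\rho(W)=G. \tag{6}$$
Condition (1) makes every row sum of $(A^2+B^2)ZZ^T$ less than $1/2$. Hence it forces $G\le\|W\|_2<1/\sqrt2$.

Fix $\lambda$ with $\operatorname{Re}\lambda\ge0$. A *subfeeder* is a rooted tree of lines and channels, where channels may also sit at the root. Its *admittance* $(w,y)\in\mathbb C^2$ is computed from the leaves by three rules.

1. A Volt-Watt channel has admittance $(\gamma,\gamma)$ with $\gamma=a_i/(1+\lambda\tau_{p,i})$. A Volt-Var channel has admittance $(\gamma,-\gamma)$ with $\gamma=b_i/(1+\lambda\tau_{q,i})$.
2. Joining subfeeders at their roots adds their admittances.
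3. Placing a line $(z,\mu)$ above the root gives
$$(w,y)\mapsto\frac{(w,y)}{1+z\zeta},\qquad\zeta=w+\mu y. \tag{7}$$

Write $K$ for the sum of $|\gamma|$ over the channels of a subfeeder, and $K_e$ for the sum over the channels downstream of line $e$.

**Lemma 1.** *If no denominator in (7) vanishes on the feeder, then $\lambda$ is not an eigenvalue of (6). If the substation has a single line, and the denominator vanishes on that line only, then $\lambda$ is an eigenvalue.*

*Proof.* The eigenvalue equations consist of (4), $u_0=0$, and the requirement that each channel at bus $i$ inject $-\gamma u_i$. Consider a subfeeder with no vanishing denominator. For each root value $u$, its equations have a unique solution, whose total injections satisfy $P+Q=-wu$ and $P-Q=-yu$. This follows by induction, since (4) becomes $u_{\rm up}=(1+z\zeta)u_{\rm down}$.

In the first case, $u_0=0$ therefore forces $s=0$. In the second, taking $u_{\rm down}=1$ on the substation line gives a nonzero solution with $u_0=0$. ∎

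## 4 Stability Analysis

**Theorem 1.** *Consider (2) and (5) under A1 and A2.*

*(i) For each $c<2(\pi-1)$ there is $\delta_c>0$ with the following property. If $0<\delta\le\delta_c$, then on every radial feeder with mismatch at most $\delta$, every regular equilibrium with*
$$G\le e^{c/\delta}$$
*is locally exponentially stable, for all positive time constants.*

*(ii) For each $c>2(\pi-1)$ and all sufficiently small $\delta$, some radial feeder with mismatch at most $\delta$ and equal time constants has an unstable regular equilibrium with $G\le e^{c/\delta}$.*

In terms of $\kappa$, the gain limit is $\exp\big((8(\pi-1)+o(1))/\ln\kappa\big)$ as $\kappa\to1$.

Throughout the proof, $\varepsilon=\sqrt\delta$. The constant comes from the function
$$E(\sigma)=\max\Big\{\sigma,\ \frac2\pi\Big(\sigma+\frac1\sigma\Big)\Big\}.$$
Its two branches meet at $\sigma_*^2=2/(\pi-2)$, so
$$\int_0^\infty\frac{4\,d\sigma}{\sigma E(\sigma)^2}=\frac{\pi^2}{2}\,\frac{\sigma_*^2}{1+\sigma_*^2}+\frac{2}{\sigma_*^2}=\pi+(\pi-2). \tag{8}$$

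Both parts use a potential of the form
$$U(\sigma,\chi)=\int_{\sigma_0}^{\sigma}L(t)\frac{dt}{t}+\varepsilon L(\sigma)\Gamma(\sigma,\chi), \tag{9}$$
where $L>0$ and $\Gamma$ are smooth, and $\chi$ ranges over the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Subscripts $\sigma$ and $\chi$ denote partial derivatives.

For $\sigma$ in a compact interval, any continuous function of $(\sigma,\chi)$ with zero mean in $\chi$ is a uniform limit of such derivatives $\Gamma_\chi$. To see this, approximate it smoothly, subtract the mean, and integrate in $\chi$.

### 4.1 Proof of stability

**Choice of functions.** Assume $c>0$. By (8), there are an interval $\mathcal I=[\sigma_0,\sigma_1]\subset(0,\infty)$, a smooth $L$ with $0<L<4/E^2$, and $\eta>0$ such that
$$\int_{\mathcal I}L\,\frac{d\sigma}{\sigma}=c+2\eta.$$
There are also smooth functions $g,\Gamma$ on $\mathcal I\times\mathbb T$ with
$$g\ge\frac{|\sin\chi|}{\sigma},\qquad|g+\Gamma_\chi|+\sigma|\sin\chi|<\frac2{\sqrt L}. \tag{10}$$
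Indeed, consider the continuous choices
$$g=\Big(\frac\pi2E-\sigma\Big)|\sin\chi|,\qquad\Gamma_\chi=E\Big(1-\frac\pi2|\sin\chi|\Big).$$
They satisfy the first inequality, and they make the left side of the second equal to $E$. The latter function has zero mean in $\chi$. Approximate both uniformly, with $g$ approximated from above.

All implied constants in this subsection depend only on these choices, and $\delta$ is taken sufficiently small in terms of them.

**The invariant inequalities.** By conjugation, it suffices to exclude eigenvalues with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$. Every $\gamma$ then lies in the closed fourth quadrant, and $|\gamma|$ is at most the slope of its channel.

For a subfeeder, write $w=H-jN$ with $H,N$ real, and put
$$J=\sum_ez_eK_e^2,\qquad S=\frac{U-\eta}{\delta},\qquad\Psi=\frac\varepsilon\sigma\operatorname{Re}(e^{-j\chi}y)-H-\varepsilon gN.$$
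The claim is that no denominator vanishes, and that every subfeeder met in the recursion satisfies:

- (I1) $H\ge0$ and $H+N\ge0$.
- (I2) $|w|-H/2\le K$.
- (I3) $K^2\le(2H+N)(K+5J)$.
- (I4) $e^S\Psi\le K$ for all $(\sigma,\chi)\in\mathcal I\times\mathbb T$.

For one channel, (I1)–(I3) are immediate. Also $|\operatorname{Re}(e^{-j\chi}y)|\le H+|\sin\chi|N$, so (10) gives $\Psi\le0$, which proves (I4).

Joining adds $w,y,K$ and $J$. It preserves (I1) and (I4) by linearity, (I2) by the triangle inequality, and (I3) by Cauchy–Schwarz.

It remains to add a line. If $K=0$, then $w=y=0$ and there is nothing to prove. Assume $K>0$.

**A bound from the loop gain.** Let $k_i$ be the sum of $|\gamma|$ over the subfeeder's channels at bus $i$, and let $\Sigma=(R+X)/2$. Entrywise, $(1-\delta)\Sigma\operatorname{diag}(k)\le RA+XB$. The Rayleigh quotient of $\operatorname{diag}(k)^{1/2}\Sigma\operatorname{diag}(k)^{1/2}$ at the vector $\sqrt k$ gives
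$$J\le k^T\Sigma k\le\rho(\Sigma\operatorname{diag}k)\,K\le2GK.$$
This also holds for a subfeeder containing only part of a line.

Thus (I3) implies $K\le3(1+10G)|w|$, and in particular $w\ne0$. At $\sigma=\sigma_1$ one has $S=(c+\eta)/\delta+O(1/\varepsilon)$. Since $G\le e^{c/\delta}$, whenever (I3) holds,
$$e^{-S(\sigma_1,\chi)}K\le\delta^2|w|. \tag{11}$$
Applying (I4) at $\sigma=\sigma_1$ and $\chi=\arg y$ now gives
$$\varepsilon|y|=O(|w|),\qquad\zeta=w\,(1+O(\varepsilon)). \tag{12}$$

**A line preserves (I1)–(I3).** Let the impedance $\xi$ of the new line grow from $0$ to $z$. By (I1), $\arg w\in[-\pi/2,\pi/4]$ initially. By (12), $\zeta$ is then not a negative real number, so no denominator vanishes. The ratio $y/w$ is constant, so (12) holds along the whole line.

Since $1/w(\xi)=1/w(0)+\xi(1+O(\varepsilon))$, the reciprocal of $w$ stays in the convex sector with arguments in $[-\pi/4,\pi/2]$. This proves (I1).

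Write the current value of $\zeta$ as $\alpha-j\omega$, and let a dot denote $d/d\xi$. Then
$$\dot w=-\zeta w,\qquad\dot y=-\zeta y,\qquad\dot H=-\alpha H+\omega N,\qquad\dot N=-\alpha N-\omega H. \tag{13}$$
The derivative of $|w|-H/2$ is
$$-H\big(|w|-H/2\big)-N^2/2+O(\varepsilon|w|^2)\le-|w|^2/2+O(\varepsilon|w|^2)<0.$$
This proves (I2).

On the sector (I1), $2H+N\ge|w|/\sqrt2$. Hence the derivative of $1/(2H+N)$ is at most $2\sqrt5\,|\zeta|/|w|\le5$. Since $K$ is constant and $\dot J=K^2$, (I3) follows. Consequently (11) holds along the whole line.

**A line preserves (I4).** Suppose that $\max_{\sigma,\chi}e^S\Psi=K$ at some $\xi$. It suffices to prove $\dot\Psi<0$ at every maximizer. The maximum over the compact set $\mathcal I\times\mathbb T$ then has negative right derivative, so it cannot cross $K$.

Rescale $w,y,K$ and $\xi$ so that $|w|=1$ at this point. Then $K\ge1/2$ by (I2), and $\Psi=O(1)$ by (12). A maximizer has $\Psi=e^{-S}K>0$. At $\sigma_0$ one has $S=-\eta/\delta+O(1/\varepsilon)$, so a maximizer must have $\sigma>\sigma_0$.

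Now $\sigma S_\sigma=L/\delta+O(1/\varepsilon)$ and $\sigma\Psi_\sigma=-\Psi-H+O(\varepsilon)$. The first-order conditions at a maximizer are therefore
$$\frac{L\Psi}{\delta}(1+O(\varepsilon))\ge H+O(\varepsilon),\quad\text{with equality if }\sigma<\sigma_1, \tag{14}$$
$$\frac\varepsilon\sigma\operatorname{Im}(e^{-j\chi}y)=\varepsilon g_\chi N-\frac{L\Gamma_\chi\Psi}{\varepsilon}. \tag{15}$$
It follows that $\Psi=O(\delta)$, from (14) if $\sigma<\sigma_1$ and from (11) if $\sigma=\sigma_1$. Equations (13) and (15) give
$$\dot\Psi=-\alpha\Psi+\omega\Big[\varepsilon gH+\frac{L\Gamma_\chi\Psi}{\varepsilon}-(1+\varepsilon g_\chi)N\Big]. \tag{16}$$
By (12), $\omega=N+O(\varepsilon)$. So $\dot\Psi=-N^2+O(\varepsilon|N|+\delta)$, which is negative unless $N=\varepsilon\nu$ with $\nu=O(1)$.

In that remaining case, $H=1+O(\delta)$. Then (14) and (11) exclude $\sigma=\sigma_1$, so $\Psi=(\delta/L)(1+O(\varepsilon))$. The definition of $\Psi$ and (15) give $\varepsilon y=\sigma e^{j\chi}+O(\varepsilon)$. Therefore
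$$\alpha=1+O(\varepsilon),\qquad\omega=\varepsilon(\nu-d)+O(\delta),\qquad d=\frac\mu\delta\,\sigma\sin\chi.$$
Substituting in (16) and maximizing over $\nu$,
$$\frac{\dot\Psi}{\delta}=-\frac1L+(\nu-d)(g+\Gamma_\chi-\nu)+O(\varepsilon)\le-\frac1L+\frac{\big(|g+\Gamma_\chi|+\sigma|\sin\chi|\big)^2}{4}+O(\varepsilon).$$
This is negative by (10) and compactness.

The induction is complete. By Lemma 1, all eigenvalues of (6) have negative real part, and part (i) follows by linearization. ∎

### 4.2 Proof of sharpness

Set all time constants to $1$ and take $\lambda=1+2j/\delta$. Then $1/(1+\lambda)$ is a positive multiple of $\delta-j$. A single inverter can therefore realize any admittance
$$(w,y)=\theta(\delta-j)(1,t),\qquad\theta>0,\quad t\in[-1,1].$$
Inverters placed at the same bus combine into one by adding their slopes. The aim is to build a subfeeder for which $\zeta$ is a negative real number, while controlling its gain.

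**Cost of a subfeeder.** Consider subfeeders with $w\ne0$ and no vanishing denominator. Let $Y$ be the largest sum of $z_eK_e$ along a path from the root. Define the *cost* as
$$\ln\max\{1,\ K/|w|,\ Y\}.$$
The following rules are immediate from this definition.

- One inverter has cost $0$.
- Multiplying slopes and dividing impedances by $\theta>0$ multiplies $(w,y)$ by $\theta$ and preserves the cost.
- Joining adds at most $\ln\big(\sum|w_k|/|\sum w_k|\big)$ to the largest of the costs.
- A line adds at most $\ln\big(1+z\max\{|w|,|\zeta|\}\big)$.

A subfeeder has *state* $(\nu,m)\in\mathbb R\times\mathbb C$ if $w$ is a positive multiple of $1-j\varepsilon\nu$ and $m=\varepsilon y/w$. Call $\nu$ its *level*. Lines leave $m$ unchanged.

Let $V(\nu,m)$ be the infimum of the cost over subfeeders in this state, with $\inf\emptyset=\infty$, and put
$$V_\nu(\sigma)=\sup_{|m|\le\sigma}V(\nu,m).$$
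By the scaling and joining rules, the sublevel sets of $V(\nu,\cdot)$ are convex.

Fix $0<\sigma_0<1/10$, $\sigma_1>1$, and a smooth $L>4/E^2$ on $(0,\infty)$. The construction has three steps, for small, intermediate and large $|m|$. Implied constants may depend on fixed choices, but not on $\delta$.

**Step 1: small $|m|$.** The claim is
$$V_1(\sigma_0)\le\frac{100\sigma_0^2+o(1)}{\delta}. \tag{17}$$

Let $\nu=1/(10\sigma_0)$. An inverter with $t=0$, followed by a line with $\mu=0$, reaches the state $(\nu,0)$ at cost $O(\ln(1/\delta))$.

Given a subfeeder with $w=1-j\varepsilon\nu$, join an inverter with $\theta=\varepsilon\nu$. Then return to level $\nu$ by a line with $\mu=0$ and $z=1+O(\varepsilon)$. This adds less than $1$ to the cost, and it replaces $m$ by $\vartheta m+\varepsilon t(1-\vartheta)$, where
$$\vartheta=\frac{1-j\varepsilon\nu}{1+\varepsilon\nu\delta-2j\varepsilon\nu}=\exp\Big(j\varepsilon\nu-\tfrac32\delta\nu^2+O(\varepsilon^3)\Big).$$

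Repeat this $k=\lceil1/(\delta\nu^2)\rceil$ times, choosing $t$ freely each time. The reachable values of $m$ form the convex set $\sum_{i=0}^{k-1}\varepsilon(1-\vartheta)\vartheta^i[-1,1]$. In any direction, its support function is at least
$$(1-o(1))\,\delta\nu e^{-3/2}\sum_{i=0}^{k-1}\cos^2(\chi+i\arg\vartheta)$$
for some angle $\chi$. The sum equals $k/2+O(1/\varepsilon)$, uniformly in $\chi$. Since $e^{-3/2}/2>1/10$, the set contains the disc $|m|\le\sigma_0$.

One more line with $\mu=0$ lowers the level to $1$ at bounded cost. This proves (17).

**Step 2: intermediate $|m|$.** The claim is
$$V_1(\sigma_1)\le V_1(\sigma_0)+\frac1\delta\Big(\int_{\sigma_0}^{\sigma_1}L\,\frac{d\sigma}\sigma+o(1)\Big). \tag{18}$$

*Choice of the potential.* On $[\sigma_0/2,2\sigma_1]\times\mathbb T$, put
$$D=\sigma|\sin\chi|,\qquad h=\frac{|\sin\chi|}\sigma+\Gamma_\chi,\qquad\beta=\frac{D+\max\{h,0\}}2.$$
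A smooth $\Gamma$ can be chosen so that $L\beta^2>1$ everywhere.

To see this, take $\eta\in(0,1)$ with $L(1-\eta)^2E^2>4$ on this interval. Take a continuous function $\varphi(\chi)$ of mean one, supported where $|\sin\chi|\ge1-\eta$. Use in place of $\Gamma_\chi$ the zero-mean function
$$E-\Big(\sigma+\frac1\sigma\Big)|\sin\chi|-\Big(E-\frac2\pi\Big(\sigma+\frac1\sigma\Big)\Big)\varphi(\chi).$$
Where the last term vanishes, $D+h=E$. Elsewhere $E=\sigma$ and $D\ge(1-\eta)E$. In both cases $L\beta^2>1$, and this survives uniform approximation.

By compactness, fix $\Delta\in(0,1)$ such that
$$L\beta^2(1-\Delta/2)\ge1+\Delta. \tag{19}$$
Regard $U$ in (9) as a function of $m=\sigma e^{j\chi}$.

*Three moves.* The construction works backward, expressing a desired state through predecessor states. Fix a base point $m_0=\sigma e^{j\chi}$ with $\sigma_0\le\sigma\le3\sigma_1/2$, and evaluate $D,h,\beta,L,\Gamma_\chi$ there. Consider states with bounded levels and $m=m_0+O(\varepsilon)$. All estimates below are uniform in $m_0$.

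If $\ln(m'/m)=j\varepsilon\theta_1+\delta\theta_2+O(\varepsilon^3)$, with bounded $\theta_1\in\mathbb R$ and $\theta_2\in\mathbb C$, then
$$U(m')-U(m)=\delta L\,(\operatorname{Re}\theta_2+\Gamma_\chi\theta_1)+O(\varepsilon^3). \tag{20}$$

**(a) Line.** Let $|d|\le D$, let $|\nu-d|$ be bounded away from zero, and suppose $z_0=(\nu'-\nu)/(\nu-d)>0$. Then $(\nu,m)$ is obtained from $(\nu',m)$ at added cost at most $z_0+O(\varepsilon)$.

Indeed, choose $|\mu|\le\delta$ with $\mu\operatorname{Im}m_0=\delta d$. Starting from $1-j\varepsilon\nu'$, a line produces
$$\frac1w=\frac{1+j\varepsilon\nu'}{1+\delta\nu'^2}+z\Big(1+\frac{\mu m}\varepsilon\Big).$$
The equation $\operatorname{Im}(1/w)=\varepsilon\nu\operatorname{Re}(1/w)$ is linear in $z$. Its solution is $z=z_0(1+O(\varepsilon))$.

**(b) Inverter.** If $\nu'<\nu$, then $(\nu,m)$ is obtained at added cost $O(\varepsilon)$ from a state $(\nu',m')$ with
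$$U(m')-U(m)=-\delta L(\nu-\nu')\Big(h-\frac{\nu+\nu'}2\Big)+O(\varepsilon^3).$$

Indeed, put $\theta=(\nu-\nu')/(1-\varepsilon\delta\nu')$ and $w'=(1-\varepsilon\delta\theta)(1-j\varepsilon\nu')$. Then $1-j\varepsilon\nu=w'+\varepsilon\theta(\delta-j)$. Define $m'$ by
$$(1-j\varepsilon\nu)m=w'm'+\delta\theta t(\delta-j).$$
This gives
$$\ln\frac{m'}m=-j\varepsilon\theta+\delta\theta\Big(\frac{\nu+\nu'}2+\frac{jt}{m_0}\Big)+O(\varepsilon^3).$$
Take $t=-\operatorname{sgn}(\sin\chi)$ and apply (20).

**(c) Branching.** If $|\nu|<\beta$, then $(\nu,m)$ is obtained at added cost $O(\varepsilon)$ by joining two states $(\pm\beta,m_\pm)$ with
$$U(m_\pm)-U(m)=-\delta L\,\frac{\beta^2-\nu^2}2+O(\varepsilon^3).$$

Indeed, give $w_\pm=1\mp j\varepsilon\beta$ the weights $(1\pm\nu/\beta)/2$, and define
$$w_\pm m_\pm=(1-j\varepsilon\nu)\,m\,\big[1-\delta\Gamma_\chi(\pm\beta-\nu)\big].$$
The weighted mean of $\pm\beta-\nu$ is zero, so the join has exactly the state $(\nu,m)$. Now apply (20) with $\theta_1=\pm\beta-\nu$ and $\theta_2=(\nu^2-\beta^2)/2-\Gamma_\chi\theta_1$.

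*Cycles.* Combine the moves according to the sign of $h$.

- If $h\ge0$, the working level is $\nu=\beta-D$. Use (a) with $d=-D$ to go back to level $\nu+\Delta\beta$. Then use (b) to go back to level $\nu$. Here $h-\nu=\beta$.
- If $h<0$, then $D=2\beta$, and the working levels are $\pm\beta$. From level $\pm\beta$, use (a) with $d=\pm D$ to go back to level $\pm(1-\Delta)\beta$. Then use (c).

In either case, a cycle costs at most $\Delta+O(\varepsilon)$. All its predecessors are at working levels, and for each of them $U$ is lower by
$$\delta\Delta L\beta^2(1-\Delta/2)+O(\varepsilon^3).$$

*Rounds.* A round goes back from $(1,m_0)$ to a working level, performs $M$ cycles along every branch, and then goes back to level $1$.

The first and last transitions use (b) when the predecessor has the lower level, and (a) with $d=-D$ when it has the higher level. Move (a) is allowed because every level involved satisfies $\nu+D\ge\min\{1,\beta\}$, and $\beta$ is bounded below by (19). For small $\delta$, these two transitions together cost at most $C_0$ and raise $U$ by at most $C_0\delta$, where $C_0$ does not depend on $M$.

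Fix $M$ with $M\Delta^2\ge2C_0+2$, and put $\ell=M\Delta+C_0+1$. A round has a bounded number of moves, so its states stay within $O(\varepsilon)$ of $m_0$. By (19), for small $\delta$ it produces finitely many predecessors $(1,m')$ with
$$V(1,m_0)\le\ell+\max_{m'}V(1,m'),\qquad U(m')\le U(m_0)-\delta\ell.$$

Start from any $m$ with $\sigma_0<|m|\le\sigma_1$, and repeat rounds on each branch until $|m|\le\sigma_0$. Since $U$ decreases, (9) keeps $|m|\le\sigma_1+O(\varepsilon)$. It also bounds the number of rounds on each branch by
$$\frac1{\delta\ell}\Big(\int_{\sigma_0}^{\sigma_1}L\,\frac{d\sigma}\sigma+O(\varepsilon)\Big).$$
This proves (18).

**Step 3: large $|m|$.** The claim is that, with an absolute constant $C_2$,
$$V_0\Big(\frac7{6\varepsilon}\Big)\le V_1(\sigma_1)+\frac{C_2}{\delta\sigma_1^2}+O(1). \tag{21}$$

Move (a), with $d=-\sigma_1/2$, takes the four points $m=\frac{\sigma_1}2(\pm1\pm j)$ from level $1$ to level $0$ at bounded cost. By convexity, $V_0(\sigma_1/2)\le V_1(\sigma_1)+O(1)$.

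Now let $0<\sigma\le1/\varepsilon$ and $\psi=\varepsilon\sigma/24$. Consider a subfeeder with $w=1$ and
$$|m|\le2\sigma,\qquad|\operatorname{Im}m|\ge\sigma/6. \tag{22}$$
For $\mu=\pm\delta$ one has $\zeta=1\pm\varepsilon m$. So $|\zeta|\le3$ and $|\operatorname{Im}\zeta|\ge4\psi$, and hence $|\arg(1+\zeta)|\ge\psi$. By continuity, a line with $z\le1$ can give $w$ either of the arguments $\pm\psi$, at added cost at most $\ln4$.

Suppose a disc with center $m_c$ and radius $\varrho$ lies in the region (22). For any $\chi$, take the two states at level $0$ with $m_\pm=m_c+\varrho e^{j(\chi\pm\psi)}$. Turn and scale them to $w_\pm=e^{\mp j\psi}$, and join them. The result has level $0$ and
$$m=m_c+\frac{\varrho e^{j\chi}}{\cos\psi}.$$
By convexity, multiplying the radius of the disc by $1/\cos\psi$ raises the supremum of $V(0,\cdot)$ over it by at most $\ln(4/\cos\psi)<2$.

Apply this to the four discs with centers $\frac{2\sigma}3(\pm1\pm j)$ and radius $\sigma/20$, which lie in $|m|\le\sigma$. They satisfy (22) as long as their radius is at most $\sigma/2$. They reach that radius in at most $1+2\psi^{-2}\ln10$ steps. Their convex hull then contains the disc $|m|\le7\sigma/6$. Hence
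$$V_0(7\sigma/6)\le V_0(\sigma)+\frac{C_1}{\delta\sigma^2}$$
with $C_1$ absolute. Sum this over $\sigma=(6/7)^k/\varepsilon$, from $k=0$ to the first term that is at most $\sigma_1/2$. The geometric series gives (21).

**The unstable feeder.** By (8), the parameters $\sigma_0,\sigma_1$ and $L$ can be chosen so that
$$100\sigma_0^2+\int_{\sigma_0}^{\sigma_1}L\,\frac{d\sigma}\sigma+\frac{C_2}{\sigma_1^2}<c'<c.$$
For small $\delta$, (17), (18) and (21) give a finite subfeeder with $w=1$, $y=-7/(6\delta)$ and cost at most $c'/\delta$.

Connect it to the substation by a line with $\mu=\delta$ and $z=6$. Then $\zeta=-1/6$, so $1+z\zeta=0$. By Lemma 1, $\lambda=1+2j/\delta$ is an eigenvalue.

Each slope equals $|1+\lambda||\gamma|\le3|\gamma|/\delta$. Bounding $G$ by the largest row sum of $RA+XB$ gives, for small $\delta$,
$$G\le(1+\delta)\frac3\delta\,(Y+6K)\le\frac{42}\delta e^{c'/\delta}\le e^{c/\delta}.$$

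Finally, choose saturated ramps that have these slopes near unit voltage. Set $v_0=1$, and let each load equal the local inverter output at unit voltage. Then $v^*=\mathbf 1$ is a regular equilibrium, and the dynamics are smooth near it. It is unstable because $\operatorname{Re}\lambda>0$. This proves (ii). ∎

### 4.3 An explicit global condition

The following result is quoted from [8].

> Let $\Phi$ act componentwise by nondecreasing 1-Lipschitz functions. Suppose that $\Theta(I+W)$ has positive definite symmetric part for some positive diagonal $\Theta$. Then, for every positive diagonal $T$ and constant vector $d$, the system $T\dot s=-s+\Phi(d-Ws)$ has a unique equilibrium, which is globally exponentially stable.

Assume now that the curves, as functions of $u_i$, extend to nonincreasing functions on $\mathbb R$ with Lipschitz constants $\bar a_i$ and $\bar b_i$. For curves that are constant below a voltage $\underline v_i>0$, one can take $\bar a_i=C_{p,i}/(2\underline v_i)$ and $\bar b_i=C_{q,i}/(2\underline v_i)$. Let $\bar A,\bar B$ be the corresponding diagonal matrices, and put $G_p=\rho(R\bar A)$ and $G_q=\rho(X\bar B)$.

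**Theorem 2.** *Under this assumption, suppose that the feeder has mismatch at most $\delta\in(0,1)$ and that*
$$\frac{G_p}{1+G_p}\cdot\frac{G_q}{1+G_q}<1-\delta^2. \tag{23}$$
*Then (2) and (5) have a globally exponentially stable equilibrium, for all positive time constants.*

*Proof.* Since (23) is strict, the slope bounds can be increased slightly to make them positive. The system then has the quoted form, with $W$ built from $\bar A$ and $\bar B$ as in (6).

Take $\Theta=\operatorname{diag}(\bar A^{-1},\bar B^{-1})$. The inequalities $p^T\bar A^{-1}p\ge p^TRp/G_p$ and $q^T\bar B^{-1}q\ge q^TXq/G_q$ give, for $s=(p,q)$,
$$s^T\Theta(I+W)s\ge\sum_ez_e\Big[\Big(1+\frac1{G_p}\Big)(1+\mu_e)P_e^2+2P_eQ_e+\Big(1+\frac1{G_q}\Big)(1-\mu_e)Q_e^2\Big].$$
Each bracket is positive definite by (23). The line flows determine the injections, so the sum is positive for $s\ne0$. ∎

### 4.4 Local control policy

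A nonnegative matrix has spectral radius at most its largest column sum. Both theorems therefore give rules that, like (1), each inverter can check from its own settings, its own voltage and precomputed network data.

For $c<2(\pi-1)$ and $\delta\le\delta_c$, a regular equilibrium is locally exponentially stable if
$$C_{p,i}\sum_kR_{ki}+C_{q,i}\sum_kX_{ki}\le2v_i^*e^{c/\delta}\quad\text{for all } i.$$

For any $\delta\in(0,1)$ and curves constant below $\underline v_i$, global exponential stability holds if
$$C_{p,i}\sum_kR_{ki}\le2\underline v_i\,(\delta^{-2}-1)\quad\text{for all } i.$$
The second rule gives $G_p/(1+G_p)\le1-\delta^2$, so it leaves the Volt-Var slopes unrestricted.

## 5 Examples

### 5.1 A moderate spread

Let $\kappa=4$, so that $\delta=1/3$. Condition (23) accepts $G_p=G_q=16$. It also accepts $G_p=8$ with any finite $G_q$. Condition (1), evaluated with the same voltages, requires both gains to be below $1/\sqrt2$.

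More generally, gains below $1/\sqrt2$ make the left side of (23) less than $(\sqrt2-1)^2<80/441$. They therefore satisfy (23) whenever $\kappa\le400$.

### 5.2 The limit of diagonal stability

Take a path with lines $(z_1,\mu_1)=(2,\delta)$ and $(z_2,\mu_2)=(1,-\delta)$. Let all four slopes equal $9/\delta^2$. Row sums give $G\le90/\delta^2$.

Define a complex vector $s$ by $u_1=2+4j$, $u_2=1$ and
$$p_1+q_1=-\frac{u_1}5,\qquad p_1-q_1=-\frac{3ju_1}{5\delta},\qquad p_2+q_2=-1,\qquad p_2-q_2=\frac{4j}\delta.$$
These values satisfy (4). For either channel at bus 1, and for either channel at bus 2, the quantity $\operatorname{Re}\big(\bar s_k\,((I+W)s)_k\big)$ equals
$$|u_1|^2\Big(\frac1{100}-\frac{81}{100\delta^2}\Big)\qquad\text{and}\qquad\frac14-\frac1{2\delta^2},$$
respectively. Both are negative, so no positive diagonal $\Theta$ satisfies the hypothesis of [8].

Diagonal stability thus cannot certify a universal gain limit above order $\delta^{-2}$. For small $\delta$, Theorem 1 proves this feeder locally stable, together with every feeder of the same mismatch up to an exponentially larger gain.

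## 6 Discussion

In the model of [1], the gain at which combined Volt-Var and Volt-Watt control can first lose local stability is governed by the spread of the line R/X ratios. Its logarithm is asymptotic to $2(\pi-1)/\delta$. Allowing unequal time constants does not change this leading term.

Theorem 1 is asymptotic, and no numerical value of $\delta_c$ is given. It does not cover equilibria at a corner of a droop curve. Its unstable feeders are worst cases, with many buses and widely varying impedances. Theorem 2 is explicit and covers corners and large disturbances, but only in a smaller gain range. Neither theorem includes line losses, phase unbalance or transport delays.

Whether global stability also extends to gains exponential in $1/\delta$ is not settled here.
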